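# Calibrated Pessimism: Optimal Rates from Imitation Learning to Offline RL with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning can attain error of order $1/N$ from $N$ expert samples, whereas offline reinforcement learning (RL) attains $1/\sqrt N$ from any data that cover a good policy. In tabular contextual bandits, one algorithm is known to interpolate optimally between these rates. With general function approximation, the worst-case guarantees of offline RL remain of order $1/\sqrt N$, even when the data come from the very policy that one wants to match.

We close this gap with calibrated pessimistic weighting (CPW). Given a realizable model class $\mathcal M$ with effective horizon $H$, CPW competes with all policies $\pi$ simultaneously at the rate
$$H^2\sqrt{\frac{\chi^2_\pi\log|\mathcal M|}{N}}+\frac{H^2\log|\mathcal M|}{N},$$
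where $\chi^2_\pi$ is the chi-square divergence between the occupancy measure of $\pi$ and the data distribution. CPW needs no policy class, no model of the behavior policy and no knowledge of the coverage. The rate is minimax optimal up to an absolute constant for every value of the divergence. For contextual bandits, we also determine the optimal rate when only part of the data carries rewards.

## 1 Introduction

Learning a policy from a fixed dataset is a basic task whenever experimentation is costly. Two paradigms address it: (1) *imitation learning*, which copies the behavior recorded in the data; and (2) *offline RL*, which estimates the consequences of actions and optimizes a pessimistic estimate of the value. The first suits expert data and the second suits exploratory data. In practice, the learner rarely knows which kind it holds.

Rashidinejad et al. (2021) placed both paradigms on one scale. It is the largest ratio $C^\pi\ge1$ between the occupancy measure of a comparator policy $\pi$ and the data distribution. They asked for a single algorithm that is optimal along the whole scale. For contextual bandits with $S$ contexts and a deterministic comparator, they showed that lower confidence bounds attain the optimal rate $\sqrt{S(C^\pi-1)/N}+S/N$, up to logarithms. The factor $C^\pi-1$ is what produces the transition to the fast rate. For tabular Markov decision processes (MDPs) they conjectured a similar transition, and they left function approximation to future work.

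Offline RL with function approximation has since become well understood in the slow regime. However, its bounds scale with $C^\pi$, with $1+\chi^2_\pi$, or with related coefficients that do not vanish on expert data. Section 3.1 shows that this is a defect of standard pessimism itself. Switching to imitation learning does not remove the difficulty: for stochastic experts, it too is limited to the rate $1/\sqrt N$ (Foster et al., 2024). This leaves the following question.

> *With general function approximation, can one algorithm move optimally from the $1/N$ rate to the $1/\sqrt N$ rate, without knowing how the data were collected?*

### 1.1 Our contributions

We show that it can, for arbitrary finite reward classes in contextual bandits and arbitrary finite model classes in MDPs. Let $L=\log(3|\mathcal M|/\delta)$, where $\delta$ is the failure probability.

**(i)** In discounted MDPs, CPW has sub-optimality $O(H^2\sqrt{\chi_\pi^2L/N}+H^2L/N)$ against every policy $\pi$ (Theorem 2). Since $\chi^2_\pi\le C^\pi-1$, this is the desired transition. In particular, CPW matches an arbitrary unknown stochastic behavior policy at the rate $1/N$.

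**(ii)** In contextual bandits with $m$ rewarded samples and $n\ge m$ reward-free samples, the sub-optimality is
$$O\Big(\sqrt{(\chi^2_\pi+L/n)\min\{1,L/m\}}\Big)$$
(Theorem 1). Thus the error of imitation and the error of reward estimation multiply.

**(iii)** Both rates have matching lower bounds (Theorem 3). We also show that the $1/N$ rate against the behavior policy holds with no model at all, provided that this policy lies in a known class (Proposition 1).

### 1.2 Related work

**Offline RL.** In the slow regime, the optimal tabular rate is $\sqrt{H^3SC^\pi/N}$ up to logarithms (Li et al., 2024). Under function approximation, pessimism was analyzed by Xie et al. (2021) for value classes and by Uehara and Sun (2022) for model classes. The latter obtain $H^2\sqrt{C^\pi L/N}$. Zhu et al. (2023) work with the second moment $1+\chi_\pi^2$ of the density ratio. Wang et al. (2024) prove horizon-free bounds for model classes, which become fast when the comparator's return has small variance. Our fast rate needs no such condition. For recent results on value classes, see Liu et al. (2026) and arXiv:2612.22753.

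**Competing with the behavior policy.** Cheng et al. (2022) apply pessimism to the improvement over the data and match the behavior policy at the rate $1/\sqrt N$. Bhardwaj et al. (2023) develop a model-based version for a given reference policy. When the behavior policy is known, one can regularize toward it in $\chi^2$ divergence (Huang et al., 2025). Here it is unknown and need not be learnable.

**Imitation learning.** Rates of order $1/N$ are known in expectation for tabular problems (Rajaraman et al., 2020) and for deterministic experts from a general class (Foster et al., 2024). Multiplicative weights over rewards go back to Syed and Schapire (2007). Closest to our update is the work of Joshi et al. (2025), who run such weights through reward-free demonstrations. They obtain the rate $1/n$ for optimal demonstrators and $1/\sqrt n$ in general.

**Techniques.** Biasing an estimate by its value is due to Kumar and Becker (1982), and Zhang (2022) gave an exponential-weights form. Pessimistic value regularization, centered at the data or at a calibration distribution, appears in Kumar et al. (2020) and Cen et al. (2024). Our weights are a variant of the Prod rule (Cesa-Bianchi et al., 2007). Our penalty scales as a variance rather than a standard deviation, as does the bonus of Lee and Oh (2025). The new step is to combine these devices so that only second-order model errors remain on the data distribution. In MDPs this rests on Lemma 1.

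## 2 Preliminaries

**Discounted MDPs.** The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. Their sizes play no role. A model $M=(r_M,P_M)$ consists of a mean reward function with values in $[0,1]$ and a transition kernel. The initial distribution is $\rho$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Contextual bandits are the case $\gamma=0$, where a model is just a mean reward function.

**Assumption 1.** The true model $M^\star$ belongs to a known finite class $\mathcal M$.

Policies may be randomized and history-dependent. In the true model, the occupancy measure and value of $\pi$ are
$$d^\pi(s,a)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P^\pi(s_j=s,a_j=a),\qquad J(\pi)=H\,\mathbb E_{d^\pi}[r_{M^\star}].$$

**Offline data.** Let $\mu$ be an arbitrary unknown distribution on $\mathcal S\times\mathcal A$. The learner receives two independent samples, of sizes $0\le m\le n$.

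- The *labeled sample* has $m$ i.i.d. tuples $(s,a,r,s')$. Here $(s,a)\sim\mu$, the reward $r\in[0,1]$ has conditional mean $r_{M^\star}(s,a)$, and $s'\sim P_{M^\star}(\cdot|s,a)$.
- The *unlabeled sample* has $n$ i.i.d. triples $(x_t,s_t,a_t)$ with marginals $x_t\sim\rho$ and $(s_t,a_t)\sim\mu$.

If $\rho$ is known, the learner draws $x_t$ itself. In a contextual bandit logged by a behavior policy, it takes $x_t=s_t$ and need not know $\rho$.

**Coverage.** Define
$$\chi^2_\pi=\sum_{s,a}\frac{(d^\pi(s,a)-\mu(s,a))^2}{\mu(s,a)},\qquad C^\pi=\sup_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)},$$
with $0/0=0$. Then $\chi^2_\pi\le C^\pi-1$, and Cauchy–Schwarz gives
$$|\mathbb E_{d^\pi}f-\mathbb E_\mu f|\le\sqrt{\chi^2_\pi\,\mathbb E_\mu f^2}.\tag{1}$$
We use the squared Hellinger distance $h^2(p,q)=1-\sum\sqrt{pq}\in[0,1]$. It is convex in each argument, $h$ is a metric, and $\mathrm{TV}^2\le2h^2$.

**Values as winning probabilities.** Add two terminal outcomes, *win* and *lose*, and encode $M$ by the kernel
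$$K_M(s'|s,a)=\gamma P_M(s'|s,a),\qquad K_M(\mathrm{win}|s,a)=(1-\gamma)r_M(s,a),$$
with the remaining mass on *lose*. Write $K_\star=K_{M^\star}$. We extend every $v:\mathcal S\to[0,1]$ by $v(\mathrm{win})=1$ and $v(\mathrm{lose})=0$, and let $Kv(s,a)$ be its mean under $K(\cdot|s,a)$. The flow equation for $d^\pi$ gives
$$J(\pi)/H-\mathbb E_\rho v=H\,\mathbb E_{d^\pi}\big[K_\star v(s,a)-v(s)\big].\tag{2}$$

Each labeled tuple yields an outcome $o\sim K_\star(\cdot|s,a)$ as follows. With probability $\gamma$, set $o=s'$. Otherwise set $o$ to *win* with probability $r$ and to *lose* with probability $1-r$. Let $\ell(M)=-\sum\log K_M(o|s,a)$, summed over the labeled sample.

Throughout, we write
$$L=\log(3|\mathcal M|/\delta),\qquad b=\min\{1,L/m\},$$
with $b=1$ if $m=0$. We assume $L\le n$, since otherwise our bounds hold for every policy. It follows that $b\ge L/n$.

## 3 Calibrated Pessimistic Weighting

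### 3.1 General framework

To see what must be repaired, consider one context, two actions, and two models with mean rewards
$$r_{M^\star}=(\tfrac12,\ \tfrac12-\Delta),\qquad r_{M'}=(\tfrac12-2\Delta,\ \tfrac12-\Delta).$$
Suppose the data contain only the first action, which is optimal. If $\Delta$ is a small multiple of $1/\sqrt N$, both models typically remain plausible. Maximizing the worst-case value then selects the second action and loses $\Delta$, although the data are exactly expert data. Standard pessimism charges the expert for the model error on its own actions. Calibration refunds this charge.

We start from the version space
$$\widehat{\mathcal M}=\big\{M\in\mathcal M:\ \ell(M)\le\min_{M'\in\mathcal M}\ell(M')+2L\big\}$$
and maintain a distribution $w_t$ on it. Define the averaged kernel and the disagreement
$$\bar K_t=\mathbb E_{M\sim w_t}K_M,\qquad u_t(s,a)=\mathbb E_{M\sim w_t}\,h^2\big(K_M(\cdot|s,a),\bar K_t(\cdot|s,a)\big).$$
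For a penalty level $\kappa>0$, let $v_t$ solve
$$v_t(s)=\max\Big\{0,\ \max_a\big[\bar K_tv_t(s,a)-\kappa u_t(s,a)\big]\Big\}.\tag{3}$$
The right side is a $\gamma$-contraction on $[0,1]^{\mathcal S}$, so the solution exists and is unique. Let $\pi_t(s)$ attain the inner maximum, and let $\mathcal Z_t=\{s:v_t(s)=0\}$. Let $p_{t,M}(s)$ be the probability that $\pi_t$, started at $s$ under $K_M$, wins before visiting $\mathcal Z_t$.

The $t$-th unlabeled sample assigns each model the score
$$G_t(M)=\underbrace{v_t(x_t)-p_{t,M}(x_t)}_{\text{value bias}}\ -\ \underbrace{H\,(\bar K_t-K_M)v_t(s_t,a_t)}_{\text{calibration}}.\tag{4}$$
The first term favors models in which the current policy does badly. The second removes the part of that pessimism which also applies to the logged actions.

> **Algorithm 1: CPW**
>
> Set $\eta=\frac1{16H}\sqrt{\frac{L}{nb}}$, and let $w_1$ be uniform on $\widehat{\mathcal M}$.
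>
> For $t=1,\dots,n$:
> 1. Compute $v_t$ and $\pi_t$ from (3).
> 2. Read $(x_t,s_t,a_t)$ and set $w_{t+1}(M)\propto w_t(M)/(1-\eta G_t(M))$.
>
> Return the policy $\widehat\pi$ that draws $t$ uniformly once and then follows $\pi_t$.

The update is well defined because $|G_t|\le2H$ and $\eta\le1/(16H)$.

### 3.2 Contextual bandits: algorithm and theory

When $\gamma=0$, the policy $\pi_t$ is greedy for $\mathbb E_{M\sim w_t}r_M-\kappa u_t$. Rewards enter only through the version space.

**Theoretical analysis.** The proof of the following theorem is in Appendix A.

**Theorem 1.** *Let $\gamma=0$ and $\kappa=32\eta$. Under Assumption 1, with probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\widehat\pi)\le\Big(8\sqrt{\chi^2_\pi}+56\sqrt{L/n}\Big)\sqrt{\min\{1,L/m\}}.$$

For $m=n$, the bound is $O(\sqrt{(C^\pi-1)L/n}+L/n)$. This extends the tabular rate of Rashidinejad et al. (2021) to arbitrary reward classes and stochastic comparators. When $\pi$ is the behavior policy, the bound is $O(\sqrt{L/n})$ without rewards and $O(L/\sqrt{mn})$ with $m\ge L$ rewards.

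### 3.3 MDPs: algorithm and theory

Given $N$ labeled transitions (say $N$ is even) and the ability to sample from $\rho$, we discard the labels of half of them and run CPW with $m=n=N/2$.

**The cost of averaging.** Values in an MDP are not linear in the model, so the value under $\bar K_t$ differs from the average value under $w_t$. The next lemma shows that the discrepancy is of second order, with constants free of the horizon. Its proof is in Appendix A.3.

**Lemma 1.** *Fix a distribution $w$ on $\mathcal M$, with averaged kernel $\bar K$ and disagreement $u$. Run a deterministic stationary policy from a fixed state until it wins, loses or visits a fixed set $\mathcal Z$. Let $p_M$ and $\bar p$ be its winning probabilities under $K_M$ and $\bar K$. Let $U$ be the expected sum of $u(s,a)$ over the steps taken under $\bar K$. Then*
$$\mathbb E_{M\sim w}[\bar p-p_M]\le c_1U,\qquad\mathbb E_{M\sim w}[(\bar p-p_M)^2]\le c_2U,$$
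*with $(c_1,c_2)=(22,35)$. If $\gamma=0$, one may take $(c_1,c_2)=(0,2)$.*

**Theoretical analysis.** A constant penalty therefore suffices.

**Theorem 2.** *Let $\kappa=80$. Under Assumption 1, with probability at least $1-\delta$, the following hold for all policies $\pi$ simultaneously.*

*(a) For arbitrary $\mu$,*
$$J(\pi)-J(\widehat\pi)\le O\Big(H^2\sqrt{\frac{\chi^2_\pi L}{N}}+\frac{H^2L}{N}\Big).$$

*(b) If $\mu$ is the occupancy measure of some policy, then also*
$$J(\pi)-J(\widehat\pi)\le O\Big(\sqrt{\frac{H^3C^\pi L}{N}}\Big).$$

*The hidden constants are absolute.*

Part (a) replaces $C^\pi$ by $\chi^2_\pi\le C^\pi-1$ in the rate $H^2\sqrt{C^\pi L/N}$, at the price of a $1/N$ term. Part (b) shows that, on data from a behavior policy, the same output retains the sharp $H^3$ dependence of the slow regime.

### 3.4 Minimax optimality

The proof of the following lower bounds is in Appendix B.

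**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $\xi\ge0$, even if $\rho$ is known to the learner.*

*(a) For every $\gamma\in[0,1)$, $k\ge2$ and $N\ge1$, there is a class of at most $k$ models with the following property. For every learner using $N$ labeled transitions, there are a model in the class, a distribution $\mu$ and an optimal deterministic policy $\pi$ with $\chi^2_\pi\le\xi$ such that, with probability at least $1/7$,*
$$J(\pi)-J(\widehat\pi)\ge c\min\Big\{H,\ H^2\sqrt{\frac{\xi\log k}N}+\frac{H^2\log k}N\Big\}.$$

*(b) For $\gamma=0$, $n\ge\max\{m,1\}$ and $k\ge(256n)^2$, there is a class of at most $k$ reward functions with the following property. For every learner using $m$ labeled and $n$ unlabeled samples, there are a reward function in the class, a behavior policy and a policy $\pi$ with $\chi^2_\pi\le\xi$ such that, with probability at least $1/7$,*
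$$J(\pi)-J(\widehat\pi)\ge c\min\Bigg\{1,\ \sqrt{\Big(\xi+\frac{\log k}n\Big)\min\Big\{1,\frac{\log k}m\Big\}}\Bigg\}.$$

For $\delta=1/8$ we have $L\asymp\log|\mathcal M|$. Hence Theorem 2(a) is tight for all parameter values, and Theorem 1 is tight in the range covered by part (b). CPW attains these rates without being told $\xi$.

## 4 A Model-Free Counterpart

The fast rate against the behavior policy is also available if we model that policy instead of the environment. Suppose we observe $n$ i.i.d. finite episodes $\tau_i$ with returns $R_i\in[0,1]$, generated by an unknown policy $\pi_{\mathsf b}$ in a known finite class $\Pi$. The environment is arbitrary, and the law of the return given the episode does not depend on the policy. In this section, $J(\pi)$ is the expected return and $\pi(\tau)$ is the product of the action probabilities along $\tau$.

Consider the reward-weighted likelihood estimator of Dayan and Hinton (1997),
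$$\widehat\pi\in\arg\max_{\pi\in\Pi}\prod_{i=1}^n\pi(\tau_i)^{R_i},\qquad 0^0=1.$$

**Proposition 1.** *With probability at least $1-\delta$, $\ J(\pi_{\mathsf b})-J(\widehat\pi)\le\log(|\Pi|/\delta)/n$.*

*Proof.* For $y\ge0$ and $R\in[0,1]$ we have $y^R\le1-R+Ry$. Thus every $\pi$ satisfies
$$\mathbb E\big[(\pi(\tau)/\pi_{\mathsf b}(\tau))^R\big]\le1-J(\pi_{\mathsf b})+J(\pi)\le e^{J(\pi)-J(\pi_{\mathsf b})}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\prod_i\big(\pi(\tau_i)/\pi_{\mathsf b}(\tau_i)\big)^{R_i}\le\frac{|\Pi|}\delta\,e^{n(J(\pi)-J(\pi_{\mathsf b}))}\qquad\text{for all }\pi\in\Pi.$$
At $\pi=\widehat\pi$, the left side is at least one. ∎

## 5 Conclusion and Discussion

Calibrating pessimism on the logged actions gives the optimal transition from imitation learning to offline RL, for general reward and model classes. In particular, the slow rate for stochastic experts disappears once rewards are observed.

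The results are statistical: CPW enumerates the version space. For MDPs they require a model class, and the analogous question for value classes remains open. Optimality is proved in terms of $\chi_\pi^2$ and $\log|\mathcal M|$. We do not claim the best dependence on $S$ in tabular MDPs, and we do not decide whether the particular algorithm in the conjecture of Rashidinejad et al. (2021) is adaptive.

## Appendix A: Analysis of the upper bounds

### A.1 A common bound

Let $c_1,c_2$ be as in Lemma 1, and suppose that
$$\kappa\ge2c_1+16\eta c_2.\tag{5}$$
We prove that, with probability at least $1-\delta$, all policies $\pi$ satisfy
$$J(\pi)-J(\widehat\pi)\le H^2\Big[40\sqrt{bL/n}+(2+3\kappa)\sqrt{\chi^2_\pi b}+8\kappa b\Big].\tag{6}$$

Write $e_{t,M}=(\bar K_t-K_M)v_t$ and $e_t=e_{t,M^\star}$. Let $g_t$ be the conditional expectation of $G_t(M^\star)$ given the labeled sample, its outcomes and the first $t-1$ unlabeled samples. These determine $w_t$, $v_t$ and $\pi_t$, so
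$$g_t=\mathbb E_\rho[v_t-p_{t,M^\star}]-H\,\mathbb E_\mu e_t.$$

We first decompose the sub-optimality. Stopping at $\mathcal Z_t$ can only lower the winning probability, so $J(\pi_t)/H\ge\mathbb E_\rho\,p_{t,M^\star}$. By (3), every pair $(s,a)$ satisfies
$$v_t(s)\ge K_\star v_t(s,a)+e_t(s,a)-\kappa u_t(s,a).\tag{7}$$
Combining these facts with (2) gives
$$\frac{J(\pi)-J(\pi_t)}H\le\underbrace{g_t}_{\text{Term (i)}}+\underbrace{H\big(\mathbb E_{d^\pi}[\kappa u_t-e_t]+\mathbb E_\mu e_t\big)}_{\text{Term (ii)}}.\tag{8}$$

**Step 1: controlling the version space.** This is the standard likelihood argument. For each $M$,
$$\mathbb E\,e^{(\ell(M^\star)-\ell(M))/2}=\big(1-\mathbb E_\mu h^2(K_M,K_\star)\big)^m.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$\tfrac12\big(\ell(M^\star)-\ell(M)\big)+m\,\mathbb E_\mu h^2(K_M,K_\star)\le L\qquad\text{for all }M\in\mathcal M.$$
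Fix a labeled sample and outcomes for which this holds. Then $M^\star\in\widehat{\mathcal M}$, and every $M\in\widehat{\mathcal M}$ has $\mathbb E_\mu h^2(K_M,K_\star)\le2b$.

Since $v_t\in[0,1]$, we have $e_{t,M}^2\le2h^2(K_M,\bar K_t)$ pointwise. Convexity and the triangle inequality now give, for every $t$,
$$\mathbb E_\mu h^2(\bar K_t,K_\star)\le2b,\qquad\mathbb E_\mu u_t\le8b,\qquad\mathbb E_\mu e_t^2\le4b.\tag{9}$$

**Step 2: the penalty pays for the value bias.** Fix a state $x$ and put $D_M=v_t(x)-p_{t,M}(x)$. Apply Lemma 1 to $w_t$, $\pi_t$ and $\mathcal Z_t$, starting from $x$. Unrolling (3) gives $v_t(x)=\bar p-\kappa U$. Because $v_t(x)\ge0$, we have $0\le\kappa U\le1$. Hence
$$\mathbb E_{w_t}D_M\le(c_1-\kappa)U,\qquad\mathbb E_{w_t}D_M^2\le2c_2U+2\kappa U.$$
Using $\eta\le1/16$ and (5), we obtain
$$\mathbb E_{w_t}\big[D_M+4\eta D_M^2\big]\le\big(c_1+8\eta c_2-\kappa/2\big)U\le0.\tag{10}$$

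**Step 3: bounding term (i).** Let $\Phi_t=\mathbb E_{w_t}[1/(1-\eta G_t(M))]$ be the normalizer of the update. For $y\le1/2$ we have $1/(1-y)\le1+y+2y^2$. Also, $\mathbb E_{w_t}e_{t,M}=0$ and $\mathbb E_{w_t}e_{t,M}^2\le2u_t$ pointwise. Together with (10) at $x=x_t$, these give
$$\begin{aligned}\Phi_t&\le1+\eta\,\mathbb E_{w_t}\big[D_M+4\eta D_M^2\big]+4\eta^2H^2\,\mathbb E_{w_t}e_{t,M}(s_t,a_t)^2\\&\le1+8\eta^2H^2u_t(s_t,a_t).\end{aligned}$$
Since $w_1(M^\star)\ge1/|\mathcal M|$ and $w_{n+1}(M^\star)\le1$, it follows that
$$\sum_t\log\frac1{1-\eta G_t(M^\star)}\le\log|\mathcal M|+8\eta^2H^2\sum_tu_t(s_t,a_t).\tag{11}$$

We now pass to conditional expectations. The positive variable $(1-\eta G_t(M^\star))e^{\eta g_t}$ has conditional mean $(1-\eta g_t)e^{\eta g_t}\le1$. Since $u_t\in[0,1]$, the variable $\exp(u_t(s_t,a_t)-2\mathbb E_\mu u_t)$ also has conditional mean at most one. Apply Markov's inequality to the two products over $t$, and use (9). With probability at least $1-2\delta/3$,
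$$\eta\sum_tg_t\le\sum_t\log\frac1{1-\eta G_t(M^\star)}+\log\frac3\delta,\qquad\sum_tu_t(s_t,a_t)\le16nb+L.$$
Substituting (11) and using $8\eta^2H^2\le1$, we arrive at
$$\frac1n\sum_tg_t\le\frac{2L}{\eta n}+128\eta H^2b=40H\sqrt{bL/n}.\tag{12}$$

**Step 4: bounding term (ii) and concluding.** By (1), (9) and $u_t^2\le u_t$,
$$\begin{aligned}\text{Term (ii)}&=H(\mathbb E_{d^\pi}-\mathbb E_\mu)[\kappa u_t-e_t]+H\kappa\,\mathbb E_\mu u_t\\&\le H\sqrt{\chi^2_\pi}\,\big(\kappa\sqrt{8b}+2\sqrt b\big)+8H\kappa b.\end{aligned}$$
Averaging (8) over $t$ proves (6). None of the three events above involves $\pi$, so the bound holds for all policies at once.

### A.2 Proofs of Theorems 1 and 2

**Theorem 1.** Here $H=1$ and $(c_1,c_2)=(0,2)$, so $\kappa=32\eta$ satisfies (5). Moreover, $\kappa\le2$ and $8\kappa b=16\sqrt{bL/n}$. The claim follows from (6). ∎

**Theorem 2(a).** Condition (5) holds because $2\cdot22+35\le80$. Substitute $b=L/n=2L/N$ into (6). ∎

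**Theorem 2(b).** We bound term (ii) differently, on the same event. Assume $C^\pi<\infty$ and put $B=HC^\pi b$. Let $d$ be either $d^\pi$ or $\mu$. In both cases $d$ is an occupancy measure and $d\le C^\pi\mu$. By (9),
$$H\,\mathbb E_dh^2(\bar K_t,K_\star)\le2B,\qquad H\,\mathbb E_du_t\le8B.$$
Let $V(s,a)$ be the variance of $v_t$ under $K_\star(\cdot|s,a)$, and let $X=H\,\mathbb E_d|e_t|$. By (7), the quantity $v_t-K_\star v_t+|e_t|+\kappa u_t$ is nonnegative. Therefore
$$\begin{aligned}V&=(K_\star v_t^2-v_t^2)+\big(v_t^2-(K_\star v_t)^2\big)\\&\le(K_\star v_t^2-v_t^2)+2\big(v_t-K_\star v_t+|e_t|+\kappa u_t\big).\end{aligned}$$
Applying (2) to $v_t^2$ and to $v_t$ gives $H\,\mathbb E_dV\le3+2X+16\kappa B$.

Next, center $v_t$ at $K_\star v_t$ and use $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz,
$$|e_t|\le\sqrt{8V\,h^2(\bar K_t,K_\star)}+2h^2(\bar K_t,K_\star).$$
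Taking expectations under $d$ yields
$$X\le\sqrt{16B(3+2X+16\kappa B)}+4B,$$
and hence $X=O(\sqrt B+B)$.

Thus term (ii) is $O(\sqrt B+B)$. By (12), the average of term (i) is at most $40B$. Since $(J(\pi)-J(\widehat\pi))/H\le1$, we conclude that $J(\pi)-J(\widehat\pi)=O(H\sqrt B)$. ∎

### A.3 Proof of Lemma 1

If $\gamma=0$, at most one step is taken. Then $\bar p=\mathbb E_wp_M$, and the second claim follows from $\mathrm{TV}^2\le2h^2$.

For general $\gamma$, let $\bar{\mathbb E}$ denote expectation over the stopped path $(s_j,a_j,o_j)_j$ under $\bar K$. Fix $M$ with $w(M)>0$, so that $K_M\le\bar K/w(M)$. Define
$$z_j=\sqrt{\frac{K_M(o_j|s_j,a_j)}{\bar K(o_j|s_j,a_j)}}-1,\qquad h_j^2=h^2\big(K_M(\cdot|s_j,a_j),\bar K(\cdot|s_j,a_j)\big).$$
Given the path up to $(s_j,a_j)$, the variable $z_j$ has mean $-h_j^2$ and second moment $2h_j^2$. Put
$$Z=\prod_j(1+z_j)^2,\qquad\Gamma=\sum_j(z_j+h_j^2),\qquad Q=\sum_jz_j^2,\qquad A=\sum_jh_j^2.$$
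Let $U_M=\bar{\mathbb E}A$, so that $\mathbb E_wU_M=U$. The increments are bounded, and the path length is dominated by a geometric variable. Optional stopping therefore gives
$$\bar{\mathbb E}\Gamma=0,\qquad\bar{\mathbb E}\Gamma^2\le\bar{\mathbb E}Q=2U_M.$$
Moreover, $Z$ is the likelihood ratio of the path. Writing $Y$ for the indicator of winning, we have $\bar{\mathbb E}Z=1$ and $p_M=\bar{\mathbb E}[ZY]$.

**Step 1: linearizing the likelihood ratio.** We claim that every path satisfies
$$Z\ge1+2\Gamma-(\Gamma^2+8Q+2A).\tag{13}$$
Suppose first that all $z_j\ge-1/2$. Then $\log(1+z_j)\ge z_j-z_j^2$, so
$$Z\ge1+\log Z\ge1+2(\Gamma-A)-2Q.$$
Otherwise $8Q>2$. Since $1+2\Gamma-\Gamma^2\le2$, the right side of (13) is then negative. This proves the claim.

The variable $Z-1-2\Gamma$ has mean zero. By (13), its negative part has mean at most $20U_M$, and hence so does its positive part. As $Y\in\{0,1\}$,
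$$\big|p_M-\bar p-2\bar{\mathbb E}[\Gamma Y]\big|\le20U_M.\tag{14}$$

**Step 2: bounding the second moment.** We have $|2\bar{\mathbb E}[\Gamma Y]|=|\bar{\mathbb E}[\Gamma(2Y-1)]|\le\sqrt{2U_M}$. Since also $|p_M-\bar p|\le1$, inequality (14) gives
$$|p_M-\bar p|\le\sqrt{2U_M}+\min\{1,20U_M\}\le(\sqrt2+\sqrt{20})\sqrt{U_M}.$$
Squaring and averaging over $M$ gives $c_2=35$.

**Step 3: bounding the mean.** On every path, $\mathbb E_w(1+z_j)^2=1$ by the definition of $\bar K$. Thus $\mathbb E_wz_j=-\frac12\mathbb E_wz_j^2$, and so $\mathbb E_w\Gamma\ge-\frac12\mathbb E_wQ$. By (14),
$$\mathbb E_w[\bar p-p_M]\le-2\bar{\mathbb E}[Y\,\mathbb E_w\Gamma]+20U\le\mathbb E_w\bar{\mathbb E}Q+20U=22U.\qquad∎$$

## Appendix B: Analysis of the lower bounds

### B.1 Proof of Theorem 3(a)

**Step 1: the models.** Let $S=\lfloor\log_2k\rfloor$. There are $S$ active states and two absorbing states, *good* and *bad*, with rewards $1$ and $0$. The actions are $\{-1,0,+1\}$. The initial state is a uniform active state with probability $p$, and is *bad* otherwise.

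Models are indexed by $\sigma\in\{\pm1\}^S$ and have a common gap $\Delta\le1/2$. At active state $i$, action $a=\pm1$ succeeds with probability $\frac12+a\sigma_i\Delta$, and action $0$ always fails. A success gives reward $1$ and leads to *good*. A failure gives reward $0$ and leads to *bad*.

Let $\pi_\sigma$ play $\sigma_i$ at state $i$ and $0$ at the absorbing states. This policy is optimal. Its occupancy is $p/(HS)$ at each pair $(i,\sigma_i)$, and its occupancy at the absorbing states does not depend on $\sigma$.

Let $W\in[0,1]$ be the probability that $\widehat\pi$, started at a uniform active state $i$, does not play $\sigma_i$. Then
$$J(\pi_\sigma)-J(\widehat\pi)\ge2Hp\Delta W.$$
Suppose that flipping one coordinate of $\sigma$ changes the law of the data by at most $1/2$ in total variation. Assouad's argument then gives $\mathbb EW\ge1/4$ for uniform $\sigma$, and so $\mathbb P(W\ge1/8)\ge1/7$. Hence, for some $\sigma$,
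$$\mathbb P\big(J(\pi_\sigma)-J(\widehat\pi)\ge Hp\Delta/4\big)\ge1/7.\tag{15}$$

**Step 2: the slow term.** For $\xi>0$, set
$$p=\min\{1,H\xi/2\},\qquad q=\frac p{H\xi}\le\frac12,\qquad\Delta=\min\Big\{\frac14,\ \frac H{8p}\sqrt{\frac{\xi S}N}\Big\}.$$
Let $\mu$ agree with $d^{\pi_\sigma}$ at the absorbing states. At each active state, let $\mu$ have mass $p/(HS)$, split in proportions $q,\,1-2q,\,q$ among the actions $-1,0,+1$. This distribution does not depend on $\sigma$, and
$$\chi^2_{\pi_\sigma}=\frac pH\Big(\frac1q-1\Big)\le\xi.$$

For $\Delta\le1/4$, the KL divergence between the Bernoulli laws with means $\frac12\pm\Delta$ is at most $16\Delta^2$. The data laws of neighboring models therefore have KL divergence at most
$$N\cdot\frac{2pq}{HS}\cdot16\Delta^2=\frac{32Np^2\Delta^2}{H^2\xi S}\le\frac12.$$
By Pinsker's inequality, (15) applies. It gives a loss of at least
$$\frac1{32}\min\Big\{H,\ H^2\xi,\ H^2\sqrt{\xi S/N}\Big\}.\tag{16}$$

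**Step 3: the fast term.** Set $\Delta=1/2$, $p=\min\{1,HS/(2N)\}$ and $\mu=d^{\pi_\sigma}$, so that $\chi^2_{\pi_\sigma}=0$. If two models differ only in coordinate $i$, their datasets can be coupled to agree unless state $i$ is sampled. This has probability at most $Np/(HS)\le1/2$. By (15), the loss is at least $\frac1{16}\min\{H,H^2S/N\}$.

Using Step 2 when $\xi\ge S/N$ and Step 3 otherwise proves the claim. ∎

### B.2 Proof of Theorem 3(b)

If $\xi>1$, use Step 2 above with $H=1$ and $N=m$, reading $S/0$ as $\infty$. There, $\mu$ is generated by a behavior policy that does not depend on $\sigma$, so unlabeled samples carry no information. The bound (16) becomes $\frac1{32}\min\{1,\sqrt{\xi S/m}\}$, which has the claimed order because $m\le n$.

Now let $\xi\le1$ and $\lambda=\log k$. Contexts $x$ are uniform on $\{\pm1\}^k$, and the actions are $\pm1$. Set
$$\beta=\tfrac18\sqrt{\min\{1,\lambda/n\}},\qquad\Delta=\tfrac18\sqrt{\min\{1,\lambda/m\}},\qquad\theta=\beta+\tfrac12\sqrt\xi.$$
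In instance $j\in\{1,\dots,k\}$, rewards are Bernoulli. The mean reward, behavior policy and comparator are
$$r_j(x,a)=\frac{1+\Delta ax_j}2,\qquad\pi_{\mathsf b,j}(a|x)=\frac{1+\beta ax_j}2,\qquad\pi_j(a|x)=\frac{1+\theta ax_j}2.$$
Then $\chi^2_{\pi_j}=(\theta-\beta)^2/(1-\beta^2)\le\xi$.

Let $f(x)\in[-1,1]$ be the mean action of $\widehat\pi$ at $x$, and let $f_j=\mathbb E_x[f(x)x_j]$. In instance $j$,
$$J(\pi_j)-J(\widehat\pi)=\tfrac\Delta2(\theta-f_j).$$
Bessel's inequality gives $\sum_jf_j^2\le1$. Hence the list $\Lambda=\{j:f_j\ge\theta/2\}$ has size at most $4/\beta^2\le256n\le\sqrt k$.

Let $\mathbb P_j$ be the law of the data in instance $j$, and let $\mathbb P_0$ be the law when $\beta=\Delta=0$. Then
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(n+m)\beta^2+m\Delta^2\le3\lambda/64.$$
Fano's inequality for lists gives
$$\frac1k\sum_j\mathbb P_j(j\in\Lambda)\le\frac{3\lambda/64+\log2}{\log(k/\sqrt k)}\le\frac3{32}+\frac18<\frac12,$$
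where we used $\lambda\ge16\log2$. So in some instance, the loss is at least $\Delta\theta/4$ with probability at least $1/2$. This has the claimed order. ∎
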